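\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Periodic Scheduling Beyond Harmonic Periods:\\ Machine Minimization and the Number of Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of placing strictly periodic, non-preemptive jobs on the fewest identical machines. It has a $2$-approximation for harmonic periods, and no constant-factor approximation for arbitrary periods unless $\mathrm{P}=\mathrm{NP}$. We give a polynomial-time algorithm with ratio $4d\cdot 27^d$, where $d$ is the number of primes that divide at least one period. The processing times and the number of distinct periods are unrestricted. The dependence on $d$ is close to best possible under a standard assumption: a ratio $2^{o(d/\log d)}$ would put NP in time $2^{N^\delta}$ for every $\delta>0$. Moreover, for some $\kappa>0$, a ratio $O(2^{\kappa d^{1/3}})$ would imply $\mathrm{P}=\mathrm{NP}$. The lower bounds concern algorithms whose running time, like that of ours, is bounded by a polynomial that does not depend on $d$.
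\end{abstract}

\section{Introduction}

The control functions of a car or an aircraft are executed at fixed rates, and the designer must decide how many processors or communication slots they need \cite{alsheikh,eisenbrand,lukasiewycz}. This question is well understood when the periods are harmonic, that is, when each period divides the larger ones. A schedule can then be cut into rows of equal length and read as a packing of rectangles, as shown by Hanen and Hanz\'alek \cite{hh}. Common period sets, however, are not harmonic. The automotive periods $1,2,5,10,20,50,100,200,1000$\,ms \cite{kramer} are an example. They have a weaker property: they are built from few primes.

This paper shows that the weaker property is enough for a constant-factor approximation, and determines the price of many primes up to a logarithmic factor in the exponent. Let $d$ be the number of primes that divide at least one period.

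\begin{itemize}
\item The minimum number of machines can be approximated within $4d\cdot27^d$ in polynomial time (Theorem~\ref{thm:alg}). The same holds when the periods are given as products of $d$ pairwise coprime harmonic factors.
\item No polynomial-time algorithm has ratio $2^{o(d/\log d)}$, unless every problem of NP can be solved in time $2^{N^\delta}$, on inputs of length $N$, for every $\delta>0$ (Theorem~\ref{thm:exp}). Assuming only $\mathrm{P}\ne\mathrm{NP}$, none has ratio $O(2^{\kappa d^{1/3}})$, where $\kappa>0$ is a constant (Theorem~\ref{thm:np}). Both statements hold for equal processing times, and both concern running times bounded by one polynomial for all $d$.
\end{itemize}

The obstacle to an algorithm is that rows need not exist, even for two primes and one machine. Three jobs with periods $4,6,12$ and processing times $1,1,3$ can start at times $0,5,1$ on one machine. Yet a row length that divides all three periods is at most $2$, which is too short for the third job. We show that the jobs can always be divided into $2^{O(d)}\OPT$ groups, each with its own row length, where $\OPT$ is the minimum number of machines. Each group is then packed on shelves.

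\section{State of the art}

Deciding whether jobs with harmonic periods fit on one machine is strongly NP-complete \cite{cai,korst}. Korst, Aarts and Lenstra \cite{korst} minimize the number of machines in polynomial time when periods and processing times belong to one harmonic set. Hanen and Hanz\'alek \cite{hh} prove the equivalence with a ruled two-dimensional packing problem. Using a shelf algorithm for divisible sizes \cite{cgj}, they approximate the row length within the largest processing time, and they suggest bin packing as an approach to parallel machines. The packing view has since led to heuristics \cite{grus}, and to a polynomial algorithm for the periodic makespan when the processing times form a second harmonic set \cite{hghl}. All these results need harmonic periods.

The closest work is that of Eisenbrand et al.\ \cite{eisenbrand}, who call our problem the periodic maintenance problem. For harmonic periods they give a $2$-approximation and prove that the factor $2$ is tight. For $n$ jobs with arbitrary periods they prove that a ratio $n^{1-\varepsilon}$ is NP-hard. The encoding of graph coloring behind such results (see also \cite{barnoy}) uses polynomially many primes. With $r$ distinct periods, packing each period separately gives $2\OPT+O(r)$ machines. We know of no earlier constant ratio for the periods $2^a3^b$ with unbounded exponents. Splitting into harmonic subsets does not give one: unit jobs with the periods $2^a3^{K-a}$, $0\le a\le K$, need $K+1$ subsets, while they fit on $O(1)$ machines by Lemma~\ref{lem:rows}.

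Our proofs borrow several ideas. Lemma~\ref{lem:rows} extends the shelves of \cite{cgj,hh} and the splitting of free space in \cite{korst,hghl}. A related splitting in two dimensions is used for prefix codes in \cite{yin}. Lemma~\ref{lem:groups} turns the choice of row lengths into the piercing of homothetic simplices, and then follows the classical method of treating the smallest body first \cite{dumitrescu,kim}. The lower bounds use the link between zero knowledge and coloring due to Feige and Kilian \cite{fk}, min-wise hashing \cite{broder}, derandomized dimension reduction \cite{eio}, graph products along expander walks \cite{afwz}, and birthday repetition \cite{aim}. The entropy argument of Lemma~\ref{lem:entropy} is in the spirit of \cite{bkrw,rt}.

\section{Packing and the parallel machine case}

\subsection{Problem definition}

We are given jobs $J_1,\ldots,J_n$. Job $J_i$ has a processing time $p_i$ and a period $T_i$. These are integers written in binary, with $1\le p_i\le T_i$. A schedule gives each job one machine and a starting time $s_i$. The job then occupies this machine during $[s_i+kT_i,\,s_i+kT_i+p_i)$ for all $k\in\Z$. Let $\OPT$ be the least number of machines in a schedule without collisions.

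Let $g=\gcd(T_i,T_j)$. The differences between the starting times of occurrences of $J_j$ and $J_i$ form the set $s_j-s_i+g\Z$. So, as is well known \cite{korst}, two jobs on the same machine avoid each other if and only if
\begin{equation}\label{eq:collision}
p_i\le (s_j-s_i)\bmod g\le g-p_j .
\end{equation}
We call two jobs \emph{compatible} if $p_i+p_j\le\gcd(T_i,T_j)$. Incompatible jobs cannot share a machine.

The \emph{utilization} of $J_i$ is $p_i/T_i$. Let $U(G)$ be the total utilization of a set $G$ of jobs, and $U$ that of all jobs. Let $\omega$ be the largest number of pairwise incompatible jobs. Then
\begin{equation}\label{eq:lb}
\OPT\ge\max\{U,\omega\}.
\end{equation}

An instance is \emph{$d$-harmonic}, for $d\ge1$, if it comes with factorizations $T_i=T_{i,1}\cdots T_{i,d}$ such that
\begin{itemize}
\item for each $c$, the numbers $T_{1,c},\ldots,T_{n,c}$ are totally ordered by divisibility;
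\item $\gcd(T_{i,c},T_{j,c'})=1$ for all $i,j$ and all $c\ne c'$.
\end{itemize}
Harmonic instances are $1$-harmonic. If at most $d$ primes divide the periods, such factorizations can be found in polynomial time, without factoring. Indeed, one can compute pairwise coprime integers greater than $1$ such that every period is a product of their powers \cite{bach}, and there are at most $d$ of them. In a $d$-harmonic instance, every nonempty set $G$ of jobs satisfies
\begin{equation}\label{eq:gcd}
\gcd_{J_i\in G}T_i=\prod_{c=1}^d\ \min_{J_i\in G}T_{i,c}.
\end{equation}

\subsection{Jobs with a common row length}

Suppose that $w$ divides all periods of a set of jobs and is at least each of their processing times. As in \cite{hh}, cut time into rows of length $w$ and write $s_i=u_i+v_iw$, with $0\le u_i\le w-p_i$. Then $J_i$ occupies the interval $[u_i,u_i+p_i)$ in the rows whose index is congruent to $v_i$ modulo $T_i/w$. Two jobs avoid each other if their intervals are disjoint or their residue classes are disjoint.

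For $0\le\theta\le1$ let $\rho(\theta)=1/\max\{1/2,\,1-\theta\}$. This function is nondecreasing and at most $2$.

\begin{lemma}\label{lem:rows}
Let $G$ be a nonempty set of jobs of a $d$-harmonic instance, and let $w$ be the gcd of their periods. If their processing times are at most $\theta w$, with $\theta\le1$, then $G$ can be scheduled in polynomial time on at most $\rho(\theta)\,U(G)+4d-1$ machines.
\end{lemma}

\begin{proof}
Let $N_i=T_i/w$, and for each $c$ let
\[
C_c=\Bigl\{\,T_{i,c}\big/\min_{J_j\in G}T_{j,c}\ :\ J_i\in G\Bigr\}.
\]
This is a divisibility chain that contains $1$. Discard the chains equal to $\{1\}$, and let $d'\le d$ chains remain. Let $q_c$ be the least prime that divides an element of $C_c$. These primes are distinct, so after renumbering we have $q_c\ge2c-1$. Consecutive elements of $C_c$ have ratio at least $q_c$. Hence, for $c\ge2$,
\begin{equation}\label{eq:chain}
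\sum_{B\in C_c}\frac1B\le\frac{q_c}{q_c-1}\le\frac{2c-1}{2c-2}\le\sqrt{\frac{2c-1}{2c-3}} .
\end{equation}
Let $\mathcal N$ be the set of products $B_1\cdots B_{d'}$ with $B_c\in C_c$. By \eqref{eq:gcd} it contains every $N_i$. For $N\in\mathcal N\setminus\{1\}$, let $\pi(N)$ be obtained by replacing the first factor $B_c\neq1$ with its predecessor in $C_c$. Then $\pi(N)$ is a proper divisor of $N$.

A \emph{shelf} is a copy of $\Z$, and a \emph{cell} is a residue class in a shelf. We maintain a partition of the open shelves into used and free cells. A request for a cell of modulus $N\in\mathcal N$ is served by the first of the following rules that applies.
\begin{enumerate}
\item If $N=1$, open a new shelf and return it.
\item If there is a free cell of modulus $N$, return it.
\item Request a cell of modulus $\pi(N)$ and split it into $N/\pi(N)$ cells of modulus $N$. Return one of them and declare the others free.
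\end{enumerate}
The recursion has depth at most $\log_2N$. The free cells of a given modulus come from a single split, so they are described by the split cell and a counter. A request therefore takes polynomial time.

Between requests there are at most $N/\pi(N)-1$ free cells of modulus $N\ne1$, and none of modulus $1$. Give a cell of modulus $N$ the density $1/N$. The free cells have total density at most
\begin{equation}\label{eq:waste}
\sum_{N\in\mathcal N\setminus\{1\}}\Bigl(\frac1{\pi(N)}-\frac1N\Bigr)
\le\sum_{c=1}^{d'}\prod_{c'>c}\sum_{B\in C_{c'}}\frac1B
\le\sum_{c=1}^{d}\sqrt{\frac{2d-1}{2c-1}}\le 2d-1 .
\end{equation}
For the first inequality, fix the position $c$ of the first factor different from $1$ and fix all later factors; the sum over $B_c$ then telescopes. The second follows from \eqref{eq:chain}. The third follows from $1+\int_1^d(2x-1)^{-1/2}dx=\sqrt{2d-1}$.

Now take the jobs by nonincreasing processing time, and request for $J_i$ a cell $v_i+N_i\Z$. The \emph{length} of a shelf is the processing time of the job that opened it. No job on the shelf is longer. The shelves of length greater than $t$ are those opened by the jobs with $p_i>t$. Each shelf has density $1$, so by \eqref{eq:waste} there are at most $\sum_{p_i>t}1/N_i+2d-1$ of them. Integrating over $0\le t\le p_{\max}$, where $p_{\max}$ is the largest processing time in $G$, bounds the total length of the shelves by
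\begin{equation}\label{eq:length}
w\,U(G)+(2d-1)\,p_{\max}.
\end{equation}

Pack the shelf lengths by First Fit into bins of capacity $w$, one bin per machine. Let $u_i$ be the position of the shelf of $J_i$ in its bin, and set $s_i=u_i+v_iw$. Two jobs on one machine have disjoint intervals or disjoint residue classes, so no collision occurs. All bins but one are more than half full, and all bins but the last have load at least $(1-\theta)w$. If $m$ bins are used, then $(m-1)w/\rho(\theta)$ is at most \eqref{eq:length}. This gives $m\le\rho(\theta)U(G)+2(2d-1)+1$.
\end{proof}

For $d=1$, the additive term in \eqref{eq:length} is the one obtained in \cite{hh}.

\subsection{Choice of the row lengths}

We associate with $J_i$ the vector
\[
x_i=(x_{i,0},x_{i,1},\ldots,x_{i,d})=(-\ln p_i,\ \ln T_{i,1},\ldots,\ln T_{i,d}).
\]
By \eqref{eq:gcd}, every nonempty set $G$ of jobs satisfies
\begin{equation}\label{eq:min}
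\sum_{c=0}^d\min_{J_i\in G}x_{i,c}=\ln\frac{\gcd_{J_i\in G}T_i}{\max_{J_i\in G}p_i}.
\end{equation}
This identity has a geometric meaning. The sets $\{y\in\mathbb R^{d+1}: y\le x_i,\ \sum_cy_c=0\}$ are homothetic simplices, and a job of larger utilization has a smaller simplex. A set of jobs has a common row length exactly when their simplices have a common point. The simplices of compatible jobs intersect.

\begin{lemma}\label{lem:groups}
Let $J_1$ have the largest utilization $u$ in a $d$-harmonic instance. The set formed by $J_1$ and the jobs compatible with $J_1$ can be partitioned in polynomial time into at most $27^d$ groups $G$ such that
\[
\max_{J_i\in G}p_i\le\sqrt u\ \gcd_{J_i\in G}T_i .
\]
\end{lemma}

\begin{proof}
If $u=1$, no job is compatible with $J_1$ and the claim is clear. Otherwise let $\lambda=\ln(1/u)>0$ and $\delta=\lambda/(2d)$. For a vector $z$, let $z^+$ be the sum of its positive entries and $z^-$ the absolute value of the sum of its negative entries.

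Consider a job $J_j$ of the set. By the choice of $J_1$, the entries of $x_j-x_1$ have a nonnegative sum. Since $\gcd(T_1,T_j)\ge\max\{p_1,p_j\}$, identity \eqref{eq:min} gives
\[
(x_j-x_1)^-=\lambda-\sum_{c=0}^d\min\{x_{1,c},x_{j,c}\}\le\lambda .
\]
Round each of the $d+1$ entries of $(x_j-x_1)/\delta$ down to an integer. Each entry loses less than $1$, so the resulting vector $z$ satisfies
\[
\sum_{c=0}^d z_c\ge-d,\qquad z^-\le3d .
\]
Replace every entry larger than $2d$ by $2d$. Both inequalities remain true, because a vector with an entry $2d$ and with $z^-\le3d$ has sum at least $-d$. This vector can be computed exactly. It suffices to compare the rational numbers $(p_1/p_j)^{2d}$ and $(T_{j,c}/T_{1,c})^{2d}$ with $u^{-h}$ for the integers $-3d\le h\le2d$.

While the sum of $z$ exceeds $-d$, subtract $1$ from a positive entry, or from $z_0$ if no entry is positive. Call the final vector the \emph{label} of $J_j$. Either $z^-$ has not changed, or no positive entry is left and $z^-=d$. Thus the label satisfies
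\begin{equation}\label{eq:label}
x_j\ge x_1+\delta z,\qquad\sum_{c=0}^dz_c=-d,\qquad z^-\le3d,\qquad z^+\le2d .
\end{equation}
Group the jobs by label. For each group, the left side of \eqref{eq:min} is at least $\lambda-d\delta=\lambda/2$. This is the required inequality.

It remains to count the labels. A label is determined by $(z_1,\ldots,z_d)$. Give $y\in\Z^d$ the weight $(5/6)^{y^-}(4/5)^{y^+}$. The total weight of $\Z^d$ is $(1+5+4)^d=10^d$. By \eqref{eq:label}, a vector that comes from a label has weight at least $(5/6)^{3d}(4/5)^{2d}=(10/27)^d$. So there are at most $27^d$ labels.
\end{proof}

\subsection{Approximation}

\begin{theorem}\label{thm:alg}
Consider a $d$-harmonic instance, or an instance whose periods have at most $d\ge1$ prime divisors in total. Let $u_{\max}$ be the largest utilization of a job. In time polynomial in the input length, one can compute a schedule on at most
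\[
\rho(\sqrt{u_{\max}})\,U+(4d-1)\,27^d\,\omega\ \le\ 4d\cdot27^d\cdot\OPT
\]
machines.
\end{theorem}

\begin{proof}
While jobs remain, select a remaining job of largest utilization. Apply Lemma~\ref{lem:groups} to the remaining instance, and remove the groups that it produces. The selected jobs are pairwise incompatible, so there are at most $27^d\omega$ groups in total. Only nonempty groups are formed, so there are also at most $n$. Schedule each group on its own machines by Lemma~\ref{lem:rows}, with $\theta=\sqrt{u_{\max}}$. Adding the bounds gives the left side. The inequality follows from $\rho\le2$ and \eqref{eq:lb}.
\end{proof}

For fixed $d$, total load and pairwise conflicts are thus the only obstacles to scheduling, up to a constant factor in the number of machines. The coefficient of $U$ tends to $1$ as $u_{\max}$ tends to $0$.

\section{Dependence on the number of primes}

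We say that an algorithm has \emph{ratio} $f$ if, for every $d$, it uses at most $f(d)\OPT$ machines on every instance whose periods have at most $d$ prime divisors in total. Polynomial time means one polynomial for all instances. The instances constructed in this section have equal processing times and $U\le1/2$.

\subsection{From binary words to jobs}

\begin{lemma}\label{lem:words}
Given $n$ words in $\{-1,1\}^D$ and an integer $1\le a\le D$, one can construct in polynomial time an instance with one job per word, $2D$ primes, equal processing times and $U\le1/2$, with the following properties. Two jobs whose words agree in fewer than $a$ positions are incompatible. A set of jobs whose words pairwise agree in at least $a$ positions fits on one machine.
\end{lemma}

\begin{proof}
Index the first $2D$ primes as $q_{t,\sigma}$, with $1\le t\le D$ and $\sigma=\pm1$. Let $P$ be their product and $\Lambda=2nP$. Let $R_{t,\sigma}$ be the power of $q_{t,\sigma}$ in $[\Lambda,\Lambda q_{t,\sigma})$. The word $(\sigma_1,\ldots,\sigma_D)$ receives the period $\prod_tR_{t,\sigma_t}$ and the processing time $p=\Lambda^{a-1}P$. Every period is at least $\Lambda^a=2np$, so $U\le1/2$.

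If two words agree in $A$ positions, the gcd $g$ of their periods satisfies $\Lambda^A\le g\le\Lambda^AP$. For $A<a$ we get $g\le p$, and the jobs are incompatible. For $A\ge a$ we get $g\ge2np$. If all pairs in a set are of the second kind, place its jobs one after another at integer times. By \eqref{eq:collision}, each job already placed excludes a fraction $(2p-1)/g<1/n$ of the starting times of the next job. So a starting time is always available.
\end{proof}

It follows, without any complexity assumption, that a bound in terms of $U$ and $\omega$ must be exponential in $d$.

\begin{proposition}
For every positive multiple $d$ of $16$ there is an instance with $d$ primes, $U\le1/2$, $\omega\le2$ and $\OPT\ge e^{d/64}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:words} to all words of length $D=d/2$, with $a=D/4$. Among three words, two agree in at least $D/3$ positions, so $\omega\le2$. The words on one machine have Hamming diameter at most $2r$, where $r=3D/8$. By Kleitman's theorem \cite{kleitman}, a set of binary words of diameter at most $2r<D$ has at most $\sum_{i\le r}\binom Di$ elements. By Hoeffding's inequality this sum is at most $2^De^{-D/32}$.
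\end{proof}

\subsection{From independent sets to binary words}

For vertex sets $x,y$ of a graph, let $e(x,y)$ be the number of pairs $(v,v')\in x\times y$ such that $v$ and $v'$ are adjacent.

\begin{lemma}\label{lem:hash}
Let $\Gamma$ be a graph with degrees between $1$ and $\Delta$. Let $\mathcal X$ be a family of $n\ge2$ independent sets of size $k$, and let $\gamma\in(0,1]$ be rational. In time polynomial in the input length and $1/\gamma$, one can construct an instance as in Lemma~\ref{lem:words}, with one job per member of $\mathcal X$ and $O(\Delta^2\gamma^{-2}\ln n)$ primes, such that
\begin{enumerate}
\item[(i)] the members of $\mathcal X$ contained in any one independent set fit on one machine;
\item[(ii)] two members $x,y$ with $e(x,y)\ge\Delta|x\cap y|+\gamma k$ are incompatible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial x$ be the set of edges with an end in $x$. Each of them has exactly one end in $x$. Order the edges of $\Gamma$ uniformly at random, and orient them independently and uniformly at random. Let $\chi(x)=1$ if the first edge of $\partial x$ leaves $x$, and $\chi(x)=-1$ otherwise.

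Consider the first edge of $\partial x\cup\partial y$. If it belongs to only one of the two sets, then $\chi(x)$ and $\chi(y)$ are independent uniform signs. Otherwise they are equal if $x$ and $y$ contain the same end of this edge, and opposite if they contain different ends. Hence
\[
K(x,y):=\E[\chi(x)\chi(y)]=\frac{\sum_{v\in x\cap y}\deg v-e(x,y)}{|\partial x\cup\partial y|}.
\]
Let $\xi=\gamma/(6\Delta)$. The denominator is at most $2\Delta k$. So $K\ge0$ for the pairs in (i), and $K\le-3\xi$ for the pairs in (ii).

Take an integer $D=O(\xi^{-2}\ln n)$ with $D\ge32\,\xi^{-2}\ln n$. We choose outcomes $\chi_1,\ldots,\chi_D$ deterministically. Let $Z_t(x,y)=\chi_t(x)\chi_t(y)-K(x,y)$, so that $|Z_t|\le2$, and let
\[
\Phi_j=\sum_{\{x,y\}}\ \sum_{\sigma=\pm1}\ \prod_{t\le j}\Bigl(1+\frac{\sigma\xi}{8}Z_t(x,y)\Bigr),
\]
where the first sum is over pairs of distinct members. We have $\Phi_0\le n^2$. If $\chi_{j+1}$ is drawn at random, then $\E\Phi_{j+1}=\Phi_j$.

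Reveal the edges one at a time, in their order and with their orientations. The conditional expectation of $\chi(x)\chi(y)$ is $K(x,y)$ while neither sign is determined, is $0$ when exactly one is determined, and is known when both are. Since $\Phi_{j+1}$ is affine in these products, the method of conditional expectations finds $\chi_{j+1}$ with $\Phi_{j+1}\le\Phi_j$ in polynomial time.

All terms of $\Phi_D$ are positive, so each is at most $n^2$. From $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$ we obtain
\[
\frac\xi8\Bigl|\sum_{t=1}^DZ_t(x,y)\Bigr|\le2\ln n+\frac{D\xi^2}{16}\le\frac{D\xi^2}8 .
\]
Give $x$ the word $(\chi_1(x),\ldots,\chi_D(x))$. The pairs in (i) agree in at least $D(1-\xi)/2$ positions, and those in (ii) in at most $D(1-2\xi)/2$. Apply Lemma~\ref{lem:words} with $a=\lceil D(1-\xi)/2\rceil$.
\end{proof}

\subsection{The starting graph}

We use the PCP theorem in its bounded-occurrence form \cite{almss,py}. There are constants $b$ and $\varepsilon_0>0$ and a polynomial-time map from Boolean formulas to formulas in conjunctive normal form, with the following properties. Each clause has at most three literals, on distinct variables, and each variable occurs in at most $b$ clauses. A satisfiable formula has a satisfiable image. In the image of an unsatisfiable formula, every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

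A schedule must cover all jobs, so one large independent set would not be enough for us. Following the idea of \cite{fk}, we randomize the satisfying assignment.

\begin{lemma}\label{lem:graph}
Let $Q=500$. There are constants $\Delta$ and $\varepsilon\in(0,1)$ and a polynomial-time map from Boolean formulas $\varphi$ to graphs $\Gamma$ as follows. The vertices are partitioned into $M\ge|\varphi|$ blocks of size $Q$, and the degrees lie between $1$ and $\Delta$. The blocks carry a reflexive and symmetric relation called closeness. Each block is close to at most $\Delta$ blocks, and adjacent vertices lie in close blocks. Moreover:
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, there is a random independent set that, for every $j$, contains any $j$ given vertices from pairwise non-close blocks with probability $Q^{-j}$.
\item[(ii)] If $\varphi$ is unsatisfiable, every independent set has size at most $(1-\varepsilon)M$.
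\end{enumerate}
\end{lemma}

\begin{proof}
Apply the PCP theorem. Taking disjoint copies, we may assume that the image has $m\ge|\varphi|$ clauses. Regard its variables $\zeta_j$ as elements of the field $\mathbb F_5$, and its literals as $\zeta_j$ or $1-\zeta_j$. For each clause, require that the sum of its literals be nonzero. For each variable, require $\zeta_j-2\ne0$, $\zeta_j-3\ne0$ and $\zeta_j-4\ne0$. This gives at most $10m$ conditions $L_h(\zeta)\ne0$. Each $L_h$ is a nonconstant affine function of at most three variables. Let $\ell_h$ be its linear part.

Introduce unknowns $\alpha_j,\beta_j,A_h,B_h\in\mathbb F_5$ and $r_h\in\mathbb F_5\setminus\{0\}$. Replace condition $h$ by the three constraints
\begin{equation}\label{eq:constraints}
A_h=r_hL_h(\alpha),\qquad B_h=r_h\ell_h(\beta),\qquad A_h+B_h\ne0 .
\end{equation}
On the unknowns that occur in it, each constraint has $4\cdot5^i$ solutions for some $i\le3$. Add to each constraint $3-i$ private, unrestricted unknowns over $\mathbb F_5$, so that it has exactly $Q$ solutions. These solutions form one block of vertices. Thus $m\le M\le30m$.

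Two vertices are adjacent if they give different values to some unknown. In particular, each block is a clique. Two blocks are close if their conditions share a variable $\zeta_j$. A block is close to at most $9(b+3)$ blocks, so we can take $\Delta=9(b+3)Q$.

For (i), fix a satisfying assignment $\zeta$. Choose all $\alpha_j$, all $r_h$ and all private unknowns independently and uniformly. Set $\beta=\zeta-\alpha$, and define $A_h,B_h$ by \eqref{eq:constraints}. Then $A_h+B_h=r_hL_h(\zeta)\ne0$, so this assignment selects one vertex in each block, and the selected vertices are independent in $\Gamma$.

The selected vertex is uniform in its block. For the first two constraints, this holds because both $(\alpha,r_h)$ and $(\beta,r_h)$ are uniform. For the third, $A_h$ is uniform given $r_h$, and $A_h+B_h=r_hL_h(\zeta)$ is a uniform nonzero element. Finally, the selections in pairwise non-close blocks depend on disjoint sets of random choices. This proves (i).

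For (ii), an independent set of size $M-t$ extends to an assignment that violates at most $t$ constraints. The three constraints \eqref{eq:constraints} imply $L_h(\alpha+\beta)\ne0$, so $\zeta=\alpha+\beta$ violates at most $t$ conditions. Replace each $\zeta_j\notin\{0,1\}$ by $0$. A clause that is now false either had its own condition violated, or contains a replaced variable, which violated one of its conditions. Hence $\varepsilon_0m\le bt$, and we can take $\varepsilon=\varepsilon_0/(30b)$.
\end{proof}

From now on $Q$, $\Delta$ and $\varepsilon$ are fixed, and $M$ is sufficiently large. We use the following observation twice. Suppose that in Lemma~\ref{lem:hash} some random independent set contains each member of $\mathcal X$ with probability $Q^{-k}$. After $\lfloor Q^k\ln n\rfloor+1$ independent draws, the expected number of uncovered members is less than $1$. Hence
\begin{equation}\label{eq:cover}
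\OPT\le2\,Q^k\ln n .
\end{equation}

\subsection{NP-hardness}

\begin{theorem}\label{thm:np}
There is a constant $\kappa>0$ such that no polynomial-time algorithm has ratio $O(2^{\kappa d^{1/3}})$, unless $\mathrm P=\mathrm{NP}$. This holds even for equal processing times.
\end{theorem}

\begin{proof}
Let $\Gamma$ be given by Lemma~\ref{lem:graph}, with vertex set $V$. For a suitable constant $g$, one can construct in polynomial time a $g$-regular graph $W$ on $|V|$ vertices whose random walk matrix $A$ has all nontrivial eigenvalues at most $\varepsilon/(4Q)$ in absolute value \cite{alon}. Let $k=\lfloor\frac14\log_gM\rfloor$. A ball of radius $2k-2$ in $W$ has at most $g^{2k}\le\sqrt M$ vertices.

Identify the vertices of $W$ with $V$. Call an edge of $\Gamma$ \emph{short} if its ends are at distance at most $2k-2$ in $W$. For a uniformly random identification, the expected number of short edges is at most $\frac{\Delta|V|}2\cdot\frac{\sqrt M}{|V|-1}\le\varepsilon M/4$. Using conditional expectations, fix an identification with at most $\varepsilon M/4$ short edges.

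Take $k$ disjoint copies of $\Gamma$. Each walk $(v_1,\ldots,v_k)$ in $W$ defines an independent set, which contains the vertex $v_t$ of copy $t$ for every $t$. Apply Lemma~\ref{lem:hash} to these $n=QMg^{k-1}$ sets, with $\gamma=1/k$. Since $\ln n=O(k)$, this gives in polynomial time an instance with $O(k^3)$ primes.

If $\varphi$ is satisfiable, draw the random set of Lemma~\ref{lem:graph}(i) independently in each copy. Then \eqref{eq:cover} holds.

Suppose that $\varphi$ is unsatisfiable. Consider two walks whose $t$-th vertices form an edge of $\Gamma$ that is not short. They differ in every position, since otherwise these two vertices would be at distance at most $2k-2$ in $W$. Their sets $x,y$ are therefore disjoint, and $e(x,y)\ge1=\gamma k$. So the two jobs are incompatible.

Now fix a machine, and let $S_t$ be the set of $t$-th vertices of the walks on it. This set spans only short edges, so $|S_t|\le(1-\varepsilon)M+\varepsilon M/4$. Let $P_t$ be the coordinate projection onto $S_t$. Separating the uniform part of $A$ gives the operator norm bound
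\[
\|P_tAP_{t+1}\|\le\frac{\sqrt{|S_t||S_{t+1}|}}{|V|}+\frac{\varepsilon}{4Q}\le\frac{1-\varepsilon/2}{Q}.
\]
The fraction of all walks that are on this machine is at most
\[
\frac1{|V|}\mathbf 1^{\top}P_1AP_2\cdots AP_k\mathbf 1\le\Bigl(\frac{1-\varepsilon/2}Q\Bigr)^{k-1}.
\]
Hence $\OPT\ge Q^{k-1}e^{\varepsilon(k-1)/2}$. This exceeds the bound \eqref{eq:cover} by a factor $e^{\Omega(k)}$. As there are $O(k^3)$ primes, the stated ratio separates the two cases when $\kappa$ is small enough.
\end{proof}

\subsection{A nearly exponential lower bound}

The choice $\gamma=1/k$ costs a factor $k^2$ in the number of primes. To keep $\gamma$ constant, we need two sets with linearly many edges between them and a much smaller intersection. The next lemma finds such a pair in every large family.

\begin{lemma}\label{lem:entropy}
Let $c=\varepsilon/8$. There are a rational $\gamma\in(0,1]$ and a constant $C>1$, depending only on $Q,\Delta,\varepsilon$, with the following property. Let $\Gamma$ be a graph with $QM$ vertices and no independent set larger than $(1-\varepsilon)M$. Let $C\le k\le M/C$, and let $\mathcal F$ be a family of vertex sets of size $k$ with $k!\,|\mathcal F|\ge(e^{-c}M)^k$. Then some $x,y\in\mathcal F$, not necessarily distinct, satisfy
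\[
e(x,y)\ge\Delta|x\cap y|+\gamma k .
\]
\end{lemma}

\begin{proof}
We construct two random members of $\mathcal F$, element by element. They share a short initial segment. After that, we make their elements adjacent as often as possible. Entropies $H$ use natural logarithms, and $\|\cdot\|$ is the total variation distance.

\medskip\noindent\emph{Three inequalities.}
For probability distributions $\mu,\mu'$ on the vertices, let $\beta(\mu,\mu')$ be the largest mass of a nonnegative measure on ordered adjacent pairs whose two marginals are at most $\mu$ and $\mu'$. By the max-flow min-cut theorem, $\beta(\mu,\mu')$ is the minimum of $\mu(S)+\mu'(S')$ over the sets $S,S'$ such that every adjacent pair $(v,v')$ has $v\in S$ or $v'\in S'$. It follows that
\begin{equation}\label{eq:lipschitz}
\beta(\mu',\mu'')\ge\beta(\mu,\mu)-\|\mu'-\mu\|-\|\mu''-\mu\| .
\end{equation}

For every positive function $\phi$ on the vertices, Jensen's inequality gives $H(\mu)\le\ln\sum_v\phi(v)-\sum_v\mu(v)\ln\phi(v)$. Let $S,S'$ attain the minimum for $\beta(\mu,\mu)$. The complement of $S\cup S'$ is independent. Take $\phi=\varepsilon/(2Q)$ on $S\cup S'$ and $\phi=1$ elsewhere. Then $\sum_v\phi(v)\le(1-\varepsilon/2)M$, so
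\begin{equation}\label{eq:edges}
\beta(\mu,\mu)\ge\mu(S\cup S')\ge\frac{H(\mu)-\ln M+\varepsilon/2}{\ln(2Q/\varepsilon)} .
\end{equation}
Next, for any set $S$ of at most $k$ vertices, take $\phi=M/k$ on $S$ and $\phi=1$ elsewhere. This gives
\begin{equation}\label{eq:small}
\mu(S)\le\psi(\mu):=\frac{\ln((Q+1)M)-H(\mu)}{\ln(M/k)} .
\end{equation}

\medskip\noindent\emph{The initial segment.}
Let $\beta_0=\varepsilon/(4\ln(2Q/\varepsilon))$ and $\tau=c/(\ln Q+2c)$. Choose integers $L,R$ and a rational $\gamma$ such that
\[
\frac{(L-1)\beta_0}2\ge2\Delta+1,\qquad R\ge\frac{8(\ln Q+2c)}{\beta_0^2},\qquad0<\gamma\le\frac{\tau}{2L^R}.
\]
Let $(X_1,\ldots,X_k)$ be a uniform member of $\mathcal F$, listed in uniformly random order. For $0\le t<k$ let $h_t=H(X_{t+1}\mid X_1,\ldots,X_t)$. The sequence $X$ is exchangeable, so
\[
\ln(QM)\ge h_0\ge h_1\ge\cdots,\qquad\sum_{t=0}^{k-1}h_t=\ln(k!\,|\mathcal F|)\ge k(\ln M-c).
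\]
Thus $t\ln(QM)+(k-t)h_t\ge k(\ln M-c)$. For $t\le\tau k$ this gives $h_t\ge\ln M-2c$.

Let $s_0=\lfloor\tau k/L^R\rfloor$. If $C$ is large, then $s_0\ge\gamma k$. The values of $h$ at $s_0,Ls_0,\ldots,L^Rs_0$ lie in an interval of length $\ln Q+2c$. So there are $s\ge\gamma k$ and $t=Ls\le\tau k$ with
\[
h_s-h_t\le\beta_0^2/8 .
\]

\medskip\noindent\emph{The coupling.}
We generate $X$ together with a second sequence $Y$ of the same law. Let $Y_i=X_i$ for $i\le s$. For each $i$, let $\mu_i$ be the conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$. Let $\mu_i'$ be the same conditional law, evaluated at $Y_1,\ldots,Y_{i-1}$.

For $i>s$, given both prefixes, draw $(X_i,Y_i)$ from the following coupling of $\mu_i$ and $\mu_i'$. Take a measure that attains $\beta=\beta(\mu_i,\mu_i')$. If $\beta<1$, add to it the product of the two unused parts of the marginals, divided by $1-\beta$. Both sequences then have the required law, so their sets of elements $x,y$ belong to $\mathcal F$.

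\medskip\noindent\emph{Many edges.}
Let $\mu=\mu_{s+1}=\mu'_{s+1}$. Since $\E H(\mu)=h_s\ge\ln M-2c$, inequality \eqref{eq:edges} gives $\E\beta(\mu,\mu)\ge\beta_0$. Let $s<i\le t$. By exchangeability, $\mu$ is also the law of $X_i$ given $X_1,\ldots,X_s$. The expected Kullback--Leibler divergence of $\mu_i$ from $\mu$ is therefore $h_s-h_{i-1}\le\beta_0^2/8$. The inequalities of Pinsker and Jensen give $\E\|\mu_i-\mu\|\le\beta_0/4$, and the same holds for $\mu_i'$. By \eqref{eq:lipschitz}, $X_i$ and $Y_i$ are adjacent with probability at least $\beta_0/2$. Hence
\[
\E\,e(x,y)\ge(t-s)\beta_0/2\ge(2\Delta+1)s .
\]

\medskip\noindent\emph{A small intersection.}
Let $i>s$ and condition on both prefixes. By \eqref{eq:small}, the event $X_i\in\{Y_1,\ldots,Y_{i-1}\}$ has probability at most $\psi(\mu_i)$. The symmetric event has probability at most $\psi(\mu_i')$. The event $X_i=Y_i$ can only arise from the product part of the coupling, so its probability is at most $\max_v\mu_i(v)\le\psi(\mu_i)$. Since $\psi\ge0$ and $\E H(\mu_i)=h_{i-1}$,
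\[
\E|x\cap y|\le s+3\sum_{i=1}^k\E\psi(\mu_i)\le s+\frac{3k(\ln(Q+1)+c)}{\ln(M/k)} .
\]
If $C$ is large, the last term is at most $\gamma k\le s$. Therefore $\E[e(x,y)-\Delta|x\cap y|]\ge s\ge\gamma k$, and some outcome satisfies the claim.
\end{proof}

\begin{theorem}\label{thm:exp}
Suppose that a polynomial-time algorithm has ratio $f$, even if only on instances with equal processing times.
\begin{enumerate}
\item[(a)] If $f(d)=2^{o(d/\log d)}$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{N^\delta})$ for every $\delta>0$.
\item[(b)] If $f(d)=2^{O(d^{1-\delta})}$ for some $\delta\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be given by Lemma~\ref{lem:graph}, and let $c,\gamma$ be as in Lemma~\ref{lem:entropy}. Let $k$ be an integer with $k\ge\ln M$ and $k=o(M)$. Let $\mathcal X$ consist of all sets of $k$ vertices from pairwise non-close blocks. These sets are independent, and their number $n$ satisfies
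\[
\frac{Q^k(M-\Delta k)^k}{k!}\le n\le(QM)^k .
\]
Lemma~\ref{lem:hash} produces, in time $M^{O(k)}$, an instance with at most $d$ primes, where $d=\Theta(k\ln M)$.

If $\varphi$ is satisfiable, Lemma~\ref{lem:graph}(i) and \eqref{eq:cover} give $\OPT\le2Q^kk\ln(QM)$.

If $\varphi$ is unsatisfiable, every machine holds fewer than $(e^{-c}M)^k/k!$ jobs. Otherwise Lemma~\ref{lem:entropy} would give members $x,y$ on that machine as in Lemma~\ref{lem:hash}(ii), and they would be distinct because $e(x,x)=0$. Therefore
\[
\OPT\ge Q^ke^{ck}(1-\Delta k/M)^k\ge Q^ke^{ck/2}.
\]

For large $M$ the two bounds differ by a factor at least $e^{ck/4}$. So if $\ln f(d)=o(k)$, the algorithm decides satisfiability in time $M^{O(k)}$.

For (a), fix $\eta\in(0,1)$ and take $k=\lceil M^\eta\rceil$. Then $d/\log d=O(k)$, so $\ln f(d)=o(k)$. The running time is $2^{O(M^\eta\log M)}$, where $M$ is polynomial in $|\varphi|$ and $\eta$ is arbitrarily small.

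For (b), take $k=\lceil(\ln M)^{1/\delta}\rceil$. Then $d=O(k^{1+\delta})$, so $\ln f(d)=O(k^{1-\delta^2})=o(k)$. The running time is quasi-polynomial.
\end{proof}

\section{Conclusion}

The packing approach to periodic scheduling extends beyond harmonic periods. For any fixed number of primes it gives a constant-factor approximation of the number of machines, for arbitrary processing times. Unless NP has subexponential algorithms in the sense of Theorem~\ref{thm:exp}(a), the ratio $2^{O(d)}$ is optimal for polynomial time up to a factor $\log d$ in the exponent.

This logarithmic gap remains open. Our lower bounds also do not exclude better ratios in time $N^{g(d)}$, with an exponent that grows with $d$. Finally, the constant of Theorem~\ref{thm:alg} is large, and for $d=1$ it is much worse than the factor $2$ of \cite{eisenbrand}. The best ratio for two primes, the case of the automotive periods, is still to be determined.

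\end{document}
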